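# Uniform Generation Without Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

The known exact generators for #P-hard structures either may fail or lack a polynomial bound on their worst-case runtime. With fair coins this is forced by divisibility. We ask whether it is still forced on Sinclair's oracle coin machine, which may toss a coin of any rational bias it can compute.

We show that it is, unless the counting hierarchy collapses, for satisfying assignments of DNF formulae, matchings, perfect matchings in dense bipartite graphs, and ferromagnetic Ising and Potts configurations. The same holds for every #P-hard self-reducible relation once a single weight is introduced. Under the same hypothesis, the distributions associated with the Tutte polynomial can be generated without failure precisely where the polynomial can be evaluated efficiently. The proofs exploit the $p$-adic pole of the reciprocal of a partition function.

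We also prove a partial converse, and an unconditional equivalence between counting and generation in an arithmetic model. Finally, relative to an oracle, rational coins generate more relations uniformly than fair coins do, even when failure is allowed.

## Contents

1. Preliminaries
2. Generators and $p$-adic approximation
3. Applications
4. Variations on the model

## Synopsis

This paper studies the cost of insisting that a random generator always delivers. Call a generator *infallible* if it halts within a polynomial time bound on every computation, never reports failure, and has exactly the prescribed output distribution.

A machine with fair coins cannot choose infallibly among three objects, so the standard definition of uniform generation permits failure [12], [18]. In Section 1.3 of his thesis [18], however, Sinclair introduces the *oracle coin machine*, whose coins may have any computed rational bias. There the objection disappears. Any self-reducible structures which can be counted exactly in polynomial time, such as spanning trees, have an infallible generator. Our question is whether structures which are *hard* to count can have one too.

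Earlier work might suggest that they can. Jerrum, Valiant and Vazirani [12] generate satisfying assignments of a DNF formula exactly uniformly, with a failure probability which can be made exponentially small. With an NP oracle the same is possible for every p-relation [4]. Coupling from the past [17] removes failure at the price of an unbounded runtime. Göbel, Liu, Manurangsi and Pappik [8] obtain exact samples in expected polynomial time from essentially any rapidly mixing Markov chain, and note that no complexity separation between approximate and exact sampling is known. Bounded-time generation with rational coins was studied by Feldman *et al* [6], whose concern is the number of different coins required. We know of no earlier hardness result for infallible generation of structures which are easy to generate approximately.

**Main Theorem** *Unless the counting hierarchy collapses to $\mathrm{P}^{\#\mathrm{P}}$, none of the following has an infallible generator, even with the help of an oracle in the polynomial hierarchy:*

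(a) *satisfying assignments of a DNF formula;*

(b) *the solutions of any self-reducible relation with a #P-hard counting problem, when those with a given prefix receive a given rational weight in $[1,2]$;*

(c) *matchings in a graph;*

(d) *perfect matchings in a dense bipartite graph;*

(e) *edge sets weighted as in the Tutte polynomial, at any rational point $x,y\ge1$ with $(x,y)\ne(1,1)$ and $(x-1)(y-1)\ne1$;*

(f) *ferromagnetic Ising and Potts configurations, for any fixed rational interaction.*

The points excluded in (e) do have infallible generators. The structures in (a), (c) and (d), and Ising configurations, can all be sampled exactly in expected polynomial time [8], [12].

The idea is as follows. If a generator is infallible on a set of $N$ structures, then $1/N$ is an exponentially long sum of easily computed rationals, namely the probabilities of its computations. Such an identity holds in every completion of the rationals. Now suppose we can add $2^K-t$ dummy structures, where $K$ is large. Then
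$$\frac{2^K}{N+2^K-t}$$
equals $1$ if $N=t$, and is $2$-adically small otherwise. Its powers therefore test a guessed value of $N$. These tests can be multiplied and summed inside a single #P computation, which collapses the hierarchy. For natural structures, the work lies in building small gadgets which play the part of the dummies to high $p$-adic precision.

Several ingredients have precedents. Deriving a collapse from congruences modulo a high prime power is the method of Green, Köbler, Regan, Schwentick and Torán [10]. Ogiwara and Hemachandra [16] study closure of #P under integer division, where it is the rounding that supplies a test. Finding a ratio by steering a partition function to zero is familiar over the real and complex numbers [5], [9].

Chapter 1 fixes definitions. Chapter 2 gives a necessary condition for infallible generation and a closely related sufficient one. Chapter 3 proves the Main Theorem. Chapter 4 treats the arithmetic model, and answers in relativised form a question left open in [18].

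# Chapter 1. Preliminaries

## 1.1 Relations and generators

A *p-relation* $R$ assigns to each instance $x$ a set $R(x)$ of solutions of polynomial length, with membership decidable in polynomial time. Solutions may carry positive rational weights $W(x,y)$, computable in polynomial time. The *partition function* is $Z(x)=\sum_{y\in R(x)}W(x,y)$, written $\#R(x)$ when all weights are $1$.

We use self-reducibility in the sense of [18, Section 1.1]. Unless its solutions have length zero, $R(x)$ is the disjoint union of sets $w\cdot R(\psi(x,w))$ over polynomially many non-empty prefixes $w$. The prefixes and $\psi$ are computable in polynomial time, and $|\psi(x,w)|\le|x|$.

An *oracle coin machine* (OCM) is a Turing machine which can write down a rational in $[0,1]$, with numerator and denominator in binary, and toss a coin with that bias. A *PTM* has fair coins only.

An *infallible generator* is an OCM all of whose computations have polynomial length and which, whenever $R(x)\neq\emptyset$, outputs each $y\in R(x)$ with probability exactly $W(x,y)/Z(x)$. A *uniform generator* outputs all solutions with equal probability, and outputs no non-solution, but may fail with probability up to $1/2$.

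## 1.2 Counting classes and valuations

The *counting hierarchy* CH is the union of $\mathrm{PP},\mathrm{PP}^{\mathrm{PP}},\ldots$. "The hierarchy collapses" will always mean $\mathrm{CH}=\mathrm{P}^{\#\mathrm{P}}$. We write PH for the polynomial hierarchy. Hardness refers to polynomial time Turing reductions. Counting DNF assignments, matchings and bipartite perfect matchings are all #P-hard [20], [21].

We quote two further facts.

- If $A\in\mathrm{PH}$ then $\#\mathrm{P}^A\subseteq\mathrm{FP}^{\#\mathrm{P}}$ (Toda and Watanabe [19]).
- The class SPP, of languages whose characteristic function is a difference of two #P functions, satisfies $\mathrm{P}^{\mathrm{SPP}}=\mathrm{SPP}$ [7].

For a fixed prime $p$, let $v(a)$ be the exponent of $p$ in the rational $a$, with $v(0)=\infty$. Thus $v(a+b)\ge\min\{v(a),v(b)\}$, with equality when $v(a)\ne v(b)$. The bracket $[\,\cdot\,]$ denotes the indicator of a statement.

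# Chapter 2. Generators and $p$-adic approximation

This chapter isolates the arithmetic content of an infallible generator and shows how it can be used to verify exact counts. We then show that a slightly stronger kind of verification yields a generator in return.

## 2.1 Rational sums

A function $f$ is a *rational sum* if
$$f(x)=\sum_{c\in\{0,1\}^{q(|x|)}}\rho(x,c),$$
where $q$ is a polynomial and the rational $\rho(x,c)$ is computable in polynomial time with an oracle in PH. The sum is *plain* if no oracle is needed. Every partition function is a rational sum.

A rational-valued function $f$ is *$p$-summable* if some rational sum $g$ satisfies
$$v\big(f(x)-g(x,1^k)\big)\ge k\qquad\text{for all }x\text{ and all }k\ge0 .$$

**Proposition 2.1** *The rational sums and the $p$-summable functions are each closed under substitution of functions in $\mathrm{FP}^{\mathrm{PH}}$, summation over strings of polynomial length, and products of polynomially many factors.*

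**Proof** For rational sums, concatenate the summation indices and use distributivity. For $p$-summable functions, substitution and summation lose no precision. Taking $k=0$ shows that $v(f(x))\ge-s$ for some polynomially bounded $s\ge0$. A product of $m$ factors is therefore obtained to precision $k$ by approximating each factor to precision $k+ms$. □

We interpret $1/Z(x)$ as $0$ when there are no solutions.

**Lemma 2.2** *If a weighted relation has an infallible generator, possibly using an oracle in PH, then $1/Z$ is a rational sum.*

**Proof** With an NP oracle, find the lexicographically first solution $y_0$. For a sequence $c$ of coin outcomes, canonically padded to a fixed length, simulate the generator. Let $\rho(x,c)$ be the probability of that computation if it outputs $y_0$, and $0$ otherwise. Then $\sum_c\rho(x,c)=W(x,y_0)/Z(x)$. Divide each term by $W(x,y_0)$. □

**Remark** A fixed finite stock of coins with irrational biases $\theta_1,\ldots,\theta_l$ makes no difference. Following an idea of [1], map $\mathbb{Q}[\theta_1,\ldots,\theta_l]$ homomorphically onto a number field, and replace each term by its normalised trace. The sum is rational, so it is unchanged. □

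## 2.2 A necessary condition

Call a function $h$, with values of polynomial length, *$p$-recognisable* if $[h(x)=t]$ is a $p$-summable function of $(x,t)$. Our first task is to show that a #P-hard function is unlikely to have this property.

**Lemma 2.3** *Let $h$ be $p$-recognisable. Then:*

(i) *every function computable in polynomial time with oracles for $h$ and a set in PH is $p$-recognisable;*

(ii) $\#\mathrm{P}^h\subseteq\mathrm{FP}^{\#\mathrm{P}}$;

(iii) *if $h$ is #P-hard, the hierarchy collapses.*

**Proof** (i) Let a clocked machine compute $h'(x)$ with exactly $m$ queries to $h$. When fed the answers $t_1,\ldots,t_m$, it asks certain queries $x_1,\ldots,x_m$ and produces a certain output. Only one sequence of answers is correct, so
$$[h'(x)=t]=\sum_{t_1,\ldots,t_m}[\text{the output is }t]\prod_{i=1}^m[h(x_i)=t_i].$$
Now apply Proposition 2.1.

(ii) Let $f\in\#\mathrm{P}^h$. By (i), acceptance of a given computation is $p$-summable, and hence so is $f$. Choose a polynomially bounded $k$ with $0\le f(x)<p^k$, and a rational sum $\sum_c\rho(x,c)$ approximating $f(x)$ to precision $k$. Choose a polynomially bounded $s\ge0$ with $v(\rho(x,c))\ge-s$ for all $c$.

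The denominator of $p^s\rho(x,c)$ is prime to $p$, so we can compute its residue $n(x,c)\in\{0,\ldots,p^{s+k}-1\}$. Then $F(x)=\sum_c n(x,c)$ lies in $\#\mathrm{P}^A$ for some $A\in\mathrm{PH}$, and
$$F(x)\equiv p^sf(x)\pmod{p^{s+k}}.$$
This congruence determines $f(x)$, and $F\in\mathrm{FP}^{\#\mathrm{P}}$ by [19].

(iii) We have $\mathrm{PP}^{\#\mathrm{P}}\subseteq\mathrm{PP}^h\subseteq\mathrm{P}^{\#\mathrm{P}}$. By induction, every level of CH lies in $\mathrm{P}^{\#\mathrm{P}}$. □

Now let $r$ be a function whose values are non-negative rationals of polynomial length. Typically $r$ is a ratio of two counts. It will be of interest on some set of instances belonging to PH; elsewhere we set it to $0$ and ignore it.

We say that $Z$ *exposes $r$ at $p$* if there is a polynomial time algorithm which, given $x$, a rational $t\ge0$ and $1^K$, produces a rational $a$ and an instance $x'$ such that

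(ex1) $v(t+a)\ge K$;

(ex2) $0<Z(x')=\gamma\cdot\big(r(x)+a\big)$, where $\gamma=\gamma(x,t,1^K)$ is a rational sum.

If $r$ is integer-valued, only integers $t$ need be considered.

**Theorem 2.4** *If $1/Z$ is $p$-summable and $Z$ exposes $r$ at $p$, then $r$ is $p$-recognisable.*

**Proof** Given $x$ and $t$, the rational $r(x)-t$ has polynomial length. We can therefore choose a polynomially bounded $K$ such that $v(r(x)-t)<K$ unless $r(x)=t$. With $a$ and $x'$ as above, define
$$u(x,t)=\frac{(t+a)\,\gamma}{Z(x')}=\frac{t+a}{r(x)+a}.$$
The first expression shows that $u$ is $p$-summable.

If $r(x)=t$, then $u=1$. Otherwise (ex1) gives
$$v\big(r(x)+a\big)=v\big((r(x)-t)+(t+a)\big)=v\big(r(x)-t\big)<K,$$
so $v(u)\ge1$. In both cases $v\big(u^k-[r(x)=t]\big)\ge k$. Since $u^k$ is a $p$-summable function of $(x,t,1^k)$, the indicator is $p$-summable. □

Combining this with Lemmas 2.2 and 2.3, we obtain the criterion used in the next chapter.

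**Corollary 2.5** *Suppose that $Z$ exposes a #P-hard function at $p$. If $1/Z$ is $p$-summable, and in particular if there is an infallible generator, then the hierarchy collapses.* □

## 2.3 A partial converse

Suppose that the test for a guessed count is a plain rational sum, rather than a $p$-adic limit of rational sums. Then failure can be eliminated. As in [8], we correct an exponentially small error. Here, however, the correction is never computed. It is spread over the terms of the sum.

**Theorem 2.6** *Let $R$ be a p-relation for which a solution, if there is one, can be constructed in polynomial time. Suppose that a polynomial time OCM outputs each solution with the same probability $\phi(x)$ and otherwise fails, where $\phi(x)$ has polynomial length and $\#R(x)\phi(x)\ge1/q(|x|)$ on soluble instances, for some polynomial $q$. If*
$$\big[(\#R(x),\phi(x))=(t,u)\big]$$
*is a plain rational sum, then $R$ has an infallible generator.*

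**Proof** Write $N=\#R(x)$, and let $N\le2^m$ with $m$ polynomially bounded. Take $q=q(|x|)$ to be an integer. Construct a solution $y_0$, and consider the following procedure, in which $k$ and $\omega$ are still to be chosen.

(1) Run the OCM up to $kq$ times. Let $y$ be the first solution obtained, or $y_0$ if all runs fail.

(2) Run the OCM once more, with result $y'$, and toss a coin of bias $\omega$.

(3) On heads, if $y=y_0$ and $y'$ is a solution, replace $y$ by $y'$. On tails, if $y'=y_0$, replace $y$ by $y_0$. Output $y$.

Put $e=(1-N\phi)^{kq}\le2^{-k}$ and $b=(1-e)/N$. After step (1), $y_0$ has probability $b+e$ and every other solution has probability $b$. Each solution other than $y_0$ is therefore output with probability
$$b+\omega(b+e)\phi-(1-\omega)b\phi .$$
This equals $1/N$ when $\omega=\frac12+\eta(N,\phi)$, where
$$\eta(N,\phi)=\frac{e}{2b+e}\left(\frac1{N\phi}-\frac12\right).$$
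In that case $y_0$ also has probability $1/N$.

It remains to toss this coin without knowing $N$ or $\phi$. Define $\eta(t,u)$ by the same formulae whenever $1\le t\le2^m$ and $1/q\le tu\le1$, and let it be $0$ otherwise. Since $2b+e\ge1/t$, we have $0\le\eta(t,u)\le q2^{m-k}$.

Write the given indicator as $\sum_c\rho(t,u,c)$. After padding with zero terms, we may assume that there are exactly $2^L$ triples $(t,u,c)$ and that $|\rho|\le2^L$. Here $L$ is polynomially bounded and independent of $k$. Select a triple uniformly and toss a coin of bias
$$\tfrac12+2^L\rho(t,u,c)\,\eta(t,u).$$
For $k=2L+m+\lceil\lg q\rceil+1$ this bias lies in $[0,1]$. Its mean over the triples is $\frac12+\eta(N,\phi)$, as required. □

**Example 2.7** The units modulo $n\ge2$, with $n$ in binary, have an infallible generator. Take $y_0=1$, and select a uniform residue, failing if it is not a unit. Then $\phi=1/n$, and the success probability is at least $1/(1+\lg n)$. The indicator is a plain sum over candidate prime factorisations of $n$ in canonical form, each checked in polynomial time [2]. Yet counting the units would factor products of two primes. □

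**Corollary 2.8** *If $\mathrm{PP}=\mathrm{SPP}$, then satisfying assignments of DNF formulae have an infallible generator.*

**Proof** Use the PTM uniform generator of [12]. Both $\#R$ and $\phi$ lie in $\mathrm{FP}^{\#\mathrm{P}}$. The predicate in Theorem 2.6 therefore lies in $\mathrm{P}^{\mathrm{PP}}=\mathrm{SPP}$, so its indicator is a plain rational sum. □

Thus any hypothesis sufficient for the Main Theorem must imply $\mathrm{PP}\ne\mathrm{SPP}$.

# Chapter 3. Applications

We now verify the exposure condition for the structures of the Main Theorem. Generators enter only through Lemma 2.2, so every negative result in this chapter allows them an oracle in PH.

## 3.1 Two simple cases

**Theorem 3.1** *If satisfying assignments of DNF formulae have an infallible generator, the hierarchy collapses.*

**Proof** Let $r(B)$ be the number of satisfying assignments of $B(\mathbf{x})$. Given an integer $t$ and $K\ge1$, choose $a\in\{1,\ldots,2^K\}$ with $a\equiv-t\pmod{2^K}$. Introduce a variable $w$ and a vector $\mathbf{z}$ of $K$ variables, read as a binary integer. The formula
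$$\big(w\wedge\mathbf{z}=\mathbf{0}\wedge B(\mathbf{x})\big)\ \vee\ \big(\neg w\wedge\mathbf{x}=\mathbf{0}\wedge\mathbf{z}<a\big)$$
has $r(B)+a$ satisfying assignments. It has a short DNF, because $\mathbf{z}<a$ is a disjunction of at most $K$ conjunctions. Hence $r$ is exposed at $2$, and Corollary 2.5 applies. □

For a self-reducible relation $R$, the *tilted* version has instances $(x,w,\lambda)$. Here $w$ is one of the prefixes in the self-reduction of $x$, and $\lambda\in[1,2]$ is a rational in binary. The solution set is $R(x)$. Solutions beginning with $w$ have weight $\lambda$, and the others have weight $1$. A generator which is allowed to fail can absorb such a tilt by rejection.

**Theorem 3.2** *Let $R$ be self-reducible. If $\#R$ is computable in polynomial time, then the tilted version has an infallible generator. Conversely, if the tilted version has an infallible generator, then $\#R$ is $p$-recognisable for every prime $p$, and so is not #P-hard unless the hierarchy collapses.*

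**Proof** Given exact counts, an OCM can select successive prefixes with their exact conditional probabilities.

For the converse, let $N_1>0$ solutions of $x$ begin with $w$, let $N_0$ be the number of others, and put $r(x,w)=N_0/N_1$. The tilted partition function is $N_1(r+\lambda)$. Given $t$ and $K$, set
$$\lambda=-t+\frac{j\,p^K}{p^K+1},\tag{3.1}$$
where $j$ is the least integer making $\lambda\ge1$. Then $\lambda<2$ and $v(t+\lambda)\ge K$. So $r$ is exposed at $p$, and it is $p$-recognisable by Theorem 2.4.

Finally, $\#R(x)=\big(1+r(x,w)\big)\,\#R(\psi(x,w))$, and an NP oracle finds a prefix with $N_1>0$. Iterating this identity and applying Lemma 2.3 completes the proof. □

## 3.2 Matchings

To dispense with the tilt, we need small gadgets whose effective weights approximate any given rational $p$-adically. The standard ways of enlarging a gadget act on its weight by Möbius maps, so we begin with a fact about such maps.

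Write $|a|_p=p^{-v(a)}$, and give $\mathbb{Q}_p\cup\{\infty\}$ the usual ultrametric
$$d(a,b)=\frac{|a-b|_p}{\max(1,|a|_p)\max(1,|b|_p)},\qquad d(a,\infty)=\frac1{\max(1,|a|_p)}.$$
Matrices in $\mathrm{GL}_2(\mathbb{Z}_p)$ act as isometries. For $c\ge1$, the closed balls of radius $p^{-c}$ correspond to the points of the projective line over $\mathbb{Z}/p^c$. The group $\mathrm{SL}_2(\mathbb{Z}/p^c)$ permutes these transitively.

**Lemma 3.3** *Fix a prime $p$, a rational $b_0$, a rational Möbius map $\Phi$, and a finite set $\mathcal{M}$ of rational Möbius maps. Suppose that*

(i) *the isometries in $\mathcal{M}$ generate a group which is transitive on the balls of radius $p^{-c}$, for every $c\ge1$;*

(ii) *some $H\in\mathcal{M}$ is not an isometry.*

*Then, given $t\in\mathbb{Q}$ and $1^K$, one can find in polynomial time a composition $W$ of maps in $\mathcal{M}$ such that $v\big(t+\Phi W(b_0)\big)\ge K$.*

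Before proving the lemma, let us see how it is used.

**Theorem 3.4** *If the matchings of a graph have an infallible generator, the hierarchy collapses.*

**Proof** For a rooted graph $G$, let $G_1$ and $G_0$ count the matchings which do and do not cover the root, and put $r(G)=G_1/G_0$. Deleting the root divides the number of matchings by $1+r(G)$. Iterating shows that $r$ is #P-hard.

If the root of $G$ is identified with that of a tree $F$, the resulting graph has
$$G_0F_0\big(r(G)+1+r(F)\big)$$
matchings. A single vertex has $r=0$, and the following operations transform $b=r(F)$ as shown.

| Operation | Effect |
|---|---|
| attach a pendant edge at the root | $b\mapsto b+1$ |
| join a new root to the old one | $b\mapsto1/(1+b)$ |
| attach a pendant path of two edges at the root | $b\mapsto b+\frac12$ |

Take $p=2$. The first two maps are isometries and generate $\mathrm{PGL}_2(\mathbb{Z})$, which gives (i). The third moves the pair $0,\infty$, at distance $1$, to the pair $\frac12,\infty$, at distance $\frac12$. This gives (ii).

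Lemma 3.3, with $b_0=0$ and $\Phi(b)=1+b$, now supplies a tree of polynomial size for which (ex1) and (ex2) hold. Apply Corollary 2.5. □

The proof of the lemma is a $p$-adic version of the argument by contracting maps in [5].

**Proof of Lemma 3.3** By the Smith normal form, $H=U\circ(z\mapsto p^cz)\circ V$ for isometries $U,V$, and $c\ge1$ by (ii). Let $B'=V^{-1}(\mathbb{Z}_p)$, a union of balls of radius $1/p$. On $B'$ the map $H$ multiplies distances by $p^{-c}$, and $B=H(B')$ is a ball of radius $p^{-c}$.

Generators of a finite group also generate it as a semigroup. By (i), there is therefore a fixed finite list of compositions of isometries in $\mathcal{M}$ which carry any ball of radius $p^{-c}$ onto any other. The same is then true of balls of radius $1/p$.

We claim that for each rational or infinite $\tau$, and each $n\ge1$, some composition $W$ of length $\mathrm{O}(n)$ has $d(W(b_0),\tau)\le p^{-n}$. For $n=1$, take $W$ from the list. For the inductive step, choose $A$ from the list with $\tau\in A(B)$, and put $\tau'=H^{-1}A^{-1}(\tau)\in B'$. Suppose that $d(W'(b_0),\tau')\le p^{-n}$. Then $W'(b_0)\in B'$, so
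$$d\big(AHW'(b_0),\tau\big)\le p^{-n-c}\le p^{-n-1}.$$
Each step adds $\mathrm{O}(1)$ bits to the target, so the construction takes polynomial time.

Now take $\tau=\Phi^{-1}(-t)$. The normal form shows that $\Phi$ is Lipschitz for $d$. Moreover, if $d(a,-t)<1/\max(1,|t|_p)$, then $|a+t|_p=d(a,-t)\max(1,|t|_p)^2$. It is therefore enough to take $n$ linear in $K$ and the length of $t$. □

## 3.3 The dense permanent

As in [18], a bipartite graph with $n$ vertices on each side is *dense* if all degrees are at least $n/2$. Write $m_k(G)$ for the number of $k$-edge matchings of $G$, and $\operatorname{per}G$ for the number of perfect matchings.

**Theorem 3.5** *If perfect matchings in dense bipartite graphs have an infallible generator, the hierarchy collapses.*

Attaching a gadget destroys density, so we take an indirect route. We show that any permanent is a $2$-adic limit of dense permanents, using the following graphs.

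**Lemma 3.6** *Given $1^K$, one can construct in polynomial time a bipartite graph $Y$, with $\nu\ge K$ vertices on each side, such that $m_\nu(Y)=1$ and $2^K$ divides $m_{\nu-j}(Y)$ for $1\le j\le K$.*

We defer the construction and first deduce the theorem.

**Proof of Theorem 3.5** Let $G$ be any bipartite graph with $n\ge1$ vertices on each side and a perfect matching. Given a precision $k$, apply Lemma 3.6 with $K=k+2n^2$. Add disjoint edges to $G$ until it has $\nu$ vertices on each side, which leaves its permanent unchanged. Identify bipartite graphs with their matrices, and let
$$D=\begin{pmatrix}J&G\\ Y&J\end{pmatrix},$$
where $J$ is the $\nu\times\nu$ matrix of ones. This graph is dense.

A perfect matching of $D$ which uses $\nu-j$ edges of $G$ must use $\nu-j$ edges of $Y$ and $j$ edges in each block $J$. Hence
$$\operatorname{per}D=\sum_{j=0}^{\nu}m_{\nu-j}(G)\,m_{\nu-j}(Y)\,(j!)^2 .$$
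The terms with $1\le j\le K$ are divisible by $2^K$, by the lemma. So are those with $j>K$, since $v\big((j!)^2\big)\ge j-1$. Thus $\operatorname{per}D\equiv\operatorname{per}G\pmod{2^K}$.

Since $v(\operatorname{per}G)\le\lg n!<n^2$, the two permanents have the same valuation, and
$$v\left(\frac1{\operatorname{per}D}-\frac1{\operatorname{per}G}\right)\ge K-2n^2=k.$$
By Lemma 2.2, $1/\operatorname{per}D$ is a rational sum. So $1/\operatorname{per}$ is $2$-summable on *all* bipartite graphs.

It remains to expose a hard function by unrestricted permanents. Let the edge $e=uw$ lie in $N_1>0$ perfect matchings of $G$ and be avoided by $N_0$. Put $r(G,e)=N_0/N_1$. This is #P-hard, since $\operatorname{per}G=(1+r)\operatorname{per}(G-u-w)$.

Take $\lambda=\alpha/\beta$ as in (3.1) with $p=2$, and replace $e$ by a path of three edges with weights $\alpha,\beta,1$. The weighted permanent is $\beta N_0+\alpha N_1=\beta N_1(r+\lambda)$.

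Positive integer weights are removed in the usual way (compare [20]). For an edge of weight $\alpha$, take a simple acyclic digraph of size $\mathrm{O}(1+\lg\alpha)$ with exactly $\alpha$ paths from source to sink. Give each internal vertex $z$ an edge $z^-z^+$, and each arc $zz'$ an edge $z^+z'^-$. Identify the source and sink with the ends of the weighted edge. The internal vertices can then be matched in one way using neither end, and in $\alpha$ ways using both. Parity excludes using just one end.

Thus $r$ is exposed at $2$, and Corollary 2.5 applies. □

**Proof of Lemma 3.6** Every graph below is bipartite and has a unique perfect matching. For such a graph $F$, with $l$ vertices on each side and root $s$, define
$$\mu(F)=\sum_{j\ge0}m_{l-j}(F)\,\xi^j,\qquad\sigma(F)=\frac1{\mu(F)}\sum_{j\ge1}m_{l-j}(F-s)\,\xi^{j-1}.$$
The polynomial $\mu$ is multiplicative over disjoint unions and has constant term $1$. In particular, $\sigma(F)\in\mathbb{Z}[[\xi]]$.

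The *join* of rooted graphs $F_1,\ldots,F_h$ is formed by adding a new edge $uw$, connecting $u$ to each root, and making $u$ the new root. Classifying matchings by the partner of $u$, we find that the join satisfies
$$\mu=\Big(1+\xi+\xi\sum_i\sigma(F_i)\Big)\prod_i\mu(F_i),\qquad\sigma=\frac1{1+\xi+\xi\sum_i\sigma(F_i)}.\tag{3.2}$$

Let $H_i$ have vertices $a_0,\ldots,a_i,b_0,\ldots,b_i$, edges $a_kb_l$ for $k\le l$, and root $b_0$. After deleting $b_0$, there are two choices of partner for each of $b_1,\ldots,b_i$ in turn. So $\sigma(H_i)$ has constant term $2^i$. The neighbourhoods are nested, so the same ordering computes all the matching numbers of $H_i$ and $H_i-b_0$ in polynomial time.

For $0\le i,j<K$, obtain $P_{ij}$ from $H_{i+1}$, and $Q_{ij}$ from $H_i$, by applying the join with $h=1$ a total of $j$ times. By (3.2), one such join turns two series $\sigma,\tau$ into series $\sigma',\tau'$ with constant term $1$ and
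$$\sigma'-\tau'=-\xi(\sigma-\tau)\sigma'\tau'.$$
It follows that
$$\sigma(P_{ij})-\sigma(Q_{ij})=(-1)^j2^i\xi^j+\mathrm{O}(\xi^{j+1}).\tag{3.3}$$

Select one graph from each pair $P_{ij},Q_{ij}$. Let $Y$ consist of the join of the selected graphs, together with the unselected graphs as further components. Then
$$\mu(Y)=(1+\xi+\xi\Sigma)\,\Pi,$$
where $\Sigma$ is the sum of $\sigma$ over the selected graphs and $\Pi$ is the product of $\mu$ over all $2K^2$ graphs. Note that $\Pi$ does not depend on the selection.

By (3.3), the $K$ choices with second index $j$ can give the coefficient of $\xi^j$ in $\Sigma$ any residue modulo $2^K$, without changing lower coefficients. Making these choices for $j=0,1,\ldots,K-1$ in turn, we arrange that
$$\Sigma\equiv\frac{\Pi^{-1}-1-\xi}{\xi}\pmod{2^K,\ \xi^K}.$$
Then $\mu(Y)\equiv1\pmod{2^K,\ \xi^{K+1}}$, which is the required property. The graph has between $K$ and $\mathrm{O}(K^3)$ vertices on each side, and only truncated series need be computed. □

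## 3.4 The Tutte polynomial

In this section $x,y\ge1$ are fixed rationals, $X=x-1$ and $Y=y-1$. For a connected multigraph $G=(V,E)$, give each $S\subseteq E$ the weight
$$X^{k(S)-1}\,Y^{|S|-|V|+k(S)},$$
where $k(S)$ is the number of components of $(V,S)$ and $0^0=1$. The solutions are the sets of positive weight, and the partition function is the Tutte polynomial $T(G)=T(G;x,y)$. Forests, connected spanning subgraphs and the random cluster model are special cases.

Jaeger, Vertigan and Welsh [11] show that, in this range, $T$ is #P-hard unless $XY=1$ or $X=Y=0$. In those cases it is computable in polynomial time. Infallible generation divides at the same place.

**Theorem 3.7** *If $XY=1$ or $X=Y=0$, these weighted edge sets have an infallible generator. At every other point, $1/T$ is not a rational sum, and there is no infallible generator, unless the hierarchy collapses.*

We use the strong approximation theorem [15] in the following form. A finitely generated Zariski dense subgroup of $\mathrm{SL}_2(\mathbb{Q})$ maps onto $\mathrm{SL}_2(\mathbb{Z}/p^c)$ for all $c$, for all but finitely many primes $p$.

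**Proof** If $XY=1$, the weight is proportional to $Y^{|S|}$, so the edges may be chosen independently. If $X=Y=0$, the solutions are the spanning trees. These can be generated edge by edge using the matrix tree theorem.

Consider any other point. Let $G$ be connected, with two distinct terminals. Give $S$ the weight $X^{k'}Y^{|S|-|V|+k(S)}$, where $k'$ counts the components containing no terminal. Let $C_G$ be the total weight of the sets which connect the terminals, and $D_G$ that of the others. Both are positive, and $T(G)=C_G+XD_G$. Put $r(G)=C_G/D_G$.

Classifying edge sets by whether each part connects its terminals gives the familiar composition rules:
$$\begin{aligned}\text{parallel:}&\quad C=C_1D_2+D_1C_2+YC_1C_2,&D&=D_1D_2;\\ \text{series:}&\quad C=C_1C_2,&D&=C_1D_2+D_1C_2+XD_1D_2.\end{aligned}$$
Placing $G$ in parallel with a gadget $F$ having $r(F)=b$ therefore gives the partition function
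$$D_GD_F(1+Yb)\big(r(G)+\Phi(b)\big),\qquad\Phi(b)=\frac{X+b}{1+Yb}.\tag{3.4}$$
The map $\Phi$ is non-degenerate because $XY\ne1$.

A single edge has $C=D=1$. Adding an edge between the terminals thus multiplies $T$ by $(x+yr)/(X+r)$. A loop contributes a factor $y$, and a tree has $T=x^{|V|-1}$. Building up a graph from a spanning tree reduces $T$ to $r$, so $r$ is #P-hard.

Adding an edge to a gadget, in parallel or in series, acts on $b$ by
$$P(b)=yb+1\qquad\text{or}\qquad Q(b)=\frac{b}{b+x}.$$
Both maps have infinite order. The fixed points of $P^2$ are $\infty$ and, if $Y>0$, $-1/Y$. Those of $Q^2$ are $0$ and $-X$. No fixed point is shared.

A proper algebraic subgroup of $\mathrm{SL}_2(\mathbb{C})$ is finite, or fixes a point of the projective line, or preserves a pair of points. In the last case its elements of infinite order fix both points. The matrices
$$\frac1y\begin{pmatrix}y&1\\0&1\end{pmatrix}^2\qquad\text{and}\qquad\frac1x\begin{pmatrix}1&0\\1&x\end{pmatrix}^2$$
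therefore generate a Zariski dense subgroup of $\mathrm{SL}_2(\mathbb{Q})$. By strong approximation, we may fix a prime $p$ at which $P$ and $Q$ are isometries satisfying condition (i) of Lemma 3.3.

By transitivity, some fixed series-parallel gadget has a ratio $b^*$ with $d(b^*,\infty)\le1/p$. Parallel composition with this gadget acts by $H(b)=(1+Yb^*)b+b^*$. This map fixes $\infty$ and sends $0$ to $b^*$, so it is not an isometry.

Apply Lemma 3.3 with $\mathcal{M}=\{P,Q,H\}$ and $b_0=1$. Together with (3.4), it shows that $T$ exposes $r$ at $p$. Corollary 2.5 completes the proof. □

**Corollary 3.8** *Fix an integer $q\ge2$ and a rational $y>1$. Weight each assignment of $q$ spins to the vertices of a graph by $y$ to the power of the number of monochromatic edges. If there is an infallible generator for these configurations, the hierarchy collapses.*

**Proof** On a connected graph the partition function is $q(y-1)^{|V|-1}\,T\big(G;1+q/(y-1),y\big)$. By Lemma 2.2, $1/T$ would be a rational sum at a point with $XY=q$. □

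This completes the proof of the Main Theorem.

# Chapter 4. Variations on the model

We end with two further uses of the denominators of a generator. In the first, irreducible polynomials replace primes and give an unconditional equivalence. In the second, primes separate rational coins from fair ones.

## 4.1 Arithmetic generators

Let $S\subseteq\{0,1\}^m$ be non-empty. Write $w^y=\prod_iw_i^{y_i}$ and $Z_S(w)=\sum_{y\in S}w^y$.

An *arithmetic generator* for $S$ is a finite tree which receives positive real weights $w_1,\ldots,w_m$. Each internal node does one of three things:

- applies one of $+,-,\times,\div$ to weights, real constants or earlier results;
- branches on the sign of a result;
- tosses a coin whose bias is a result.

The leaves are labelled with elements of $S$. For all positive $w$, each $y\in S$ must be output with probability $w^y/Z_S(w)$. Every bias is a rational function of $w$. The *cost* of the generator is the maximum of its depth and the degrees of the reduced numerators and denominators of its biases.

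**Theorem 4.1** *The least cost of an arithmetic generator for $S$, and the least size of a real arithmetic circuit for $Z_S$, are each bounded by a fixed polynomial in $m$ and the other.*

We need two theorems of Kaltofen, valid in characteristic zero. If a circuit with divisions computes a rational function whose reduced numerator and denominator have degree at most $\Delta$, then these have division-free circuits of size polynomial in $\Delta$, $m$ and the original size [13]. Similarly, the irreducible factors of a polynomial have circuits of size polynomial in its degree, $m$ and its circuit size [14].

**Proof** Given a circuit, generate the bits of $y$ in order. Each conditional probability is a quotient of two sums of $w^y$ over solutions with a given prefix. To obtain such a sum, substitute $0$ for $w_i$ at the zeros of the prefix and $\xi w_i$ at its $j$ ones. Then extract the coefficient of $\xi^j$ by interpolation. All biases have degree at most $m$.

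Conversely, suppose we have a generator. Only finitely many rational functions occur in it, so on some non-empty open set of weights every sign test has a constant outcome. Fix $y\in S$. On that open set, and hence identically, $w^y/Z_S(w)$ is a sum of products of biases and their complements.

Let $f$ be an irreducible factor of $Z_S$ which is not a multiple of a variable. Then $f$ divides the reduced denominator of this sum. It must therefore divide the reduced denominator of some single bias. That bias is computed along one path of the tree, so the two quoted theorems give $f$ a small circuit. Since $Z_S$ has at most $m$ irreducible factors, it has a small circuit too. □

In particular, weighted perfect matchings of $K_{n,n}$ have arithmetic generators of polynomial cost if and only if the permanent has circuits of polynomial size.

## 4.2 Fair coins

Sinclair [18, Section 1.3] asks whether some relation has a polynomial time uniform generator on an OCM but none on a PTM, with failure now allowed in both models. If $\mathrm{P}=\mathrm{NP}$, no p-relation has this property [12]. An unconditional example is therefore out of reach, but we can give one relative to an oracle. The congruence we use is of a kind familiar from relativised modular counting [3].

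**Theorem 4.2** *Relative to some oracle, there is a p-relation which has a polynomial time OCM uniform generator but no polynomial time PTM uniform generator.*

**Proof** For each $n$, a separate segment of the oracle specifies a set $E\subseteq\{0,1\}^{4n}$ and a table
$$F:\{1,\ldots,2^n\}\times\{1,\ldots,2^{n+1}\}\to\{0,1\}^{4n}\cup\{\bot\}.$$
Let $R(1^n)=\{0,1\}^{2n+1}\cup E$, and let other instances have no solutions. Two kinds of segment are *legal*. The *empty* segment has $E=\emptyset$ and $F\equiv\bot$. The other kind has $E=\{y\}$, with $F=y$ at exactly $j$ positions of some row $j$ and $F=\bot$ elsewhere.

With probability $1/2$, the OCM outputs a uniform element of $\{0,1\}^{2n+1}$. Otherwise it selects a uniform position $(j,i)$ and, if the entry is not $\bot$, outputs it with probability $1/j$. In all remaining cases it fails. On a legal segment, every solution has probability $2^{-2n-2}$.

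Now let $M$ be a PTM with polynomial time bound $T=T(n)$, and fix the other segments. We claim that for large $n$ some legal segment defeats $M$. Suppose not.

On the empty segment, there is some $y\in\{0,1\}^{4n}$ which $M$ queries or outputs with probability at most $\delta=(T+1)2^{-4n}$. Fix any $z\in\{0,1\}^{2n+1}$. For a segment $O$, define the integer
$$\Delta(O)=2^T\big(\Pr(M\text{ outputs }z)-\Pr(M\text{ outputs }y)\big).$$
Let $O^*$ be the illegal segment with $E=\{y\}$ and $F\equiv\bot$. Until it queries $y$, the machine behaves on $O^*$ as it does on the empty segment. So on $O^*$ it outputs $z$ with probability at least $2^{-2n-2}-\delta$, and $y$ with probability at most $\delta$.

For large $n$, therefore, $0<\Delta(O^*)\le2^T$. This integer has at most $T$ prime factors. Hence some prime $p$ with $T<p\le2^n$ does not divide it.

For each $p$-element set $I\subseteq\{1,\ldots,2p-1\}$, let $O_I$ be the legal segment which has $y$ at positions $I$ of row $p$. By assumption, $\Delta(O_I)=0$.

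Fix the coin tosses of $M$. Consider a computation which finds $y$ at $a$ of these $2p-1$ positions and $\bot$ at $b$ of them, so that $a+b<p$. The number of sets $I$ consistent with it is
$$\binom{2p-1-a-b}{p-a}\equiv\begin{cases}1&\text{if }a=0\\0&\text{if }a>0\end{cases}\pmod p,$$
by Lucas' theorem. The only computation with $a=0$ is the one performed on $O^*$. Summing over the coin tosses gives
$$0=\sum_I\Delta(O_I)\equiv\Delta(O^*)\pmod p,$$
which contradicts the choice of $p$. This proves the claim.

Finally, start with all segments empty and defeat the clocked PTMs in turn. Each time, choose $n$ so large that none of the computations considered earlier can reach the $n$th segment. □

## 4.3 Concluding remarks

The two conditions of Chapter 2 do not quite meet. The sufficient condition asks that a guessed count be testable by a plain rational sum, while the necessary one yields only a $p$-adic limit of rational sums. We do not know whether an infallible generator for DNF formulae would imply $\mathrm{PP}=\mathrm{SPP}$.

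We also do not know whether the tilt can always be removed from Theorem 3.2. A version of Lemma 3.3 in higher dimensions would be the natural first step towards all spin systems.

Finally, the Main Theorem requires exactness, bounded time and absence of failure simultaneously. For DNF formulae, the generator of [12] achieves any two of the three. One may run it as it stands, repeat it until it succeeds, or replace failure by a fixed solution.
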